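\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,array,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tb}{\overline{\mathrm{T}}}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}

\title{An exact existence criterion for the Maximum Entropy posterior on null sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tr\'esor and Lukashchuk condition on a closed null set by taking a limit of Maximum Entropy solutions.
Their sufficient condition for the limit to exist requires the prior mass near the set to be asymptotically linear in the distance.
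We replace it by a necessary and sufficient condition that applies to every closed null set.
For a locally doubling prior on a length space, the posterior exists exactly when the prior conditioned on shrinking tubes around the set converges, and the two limits agree.
Without the length assumption, the exact condition is an averaged form of this convergence.
Neither assumption can be removed from the statement in which it appears.
We then prove existence for almost every value of an observation.
On a Riemannian manifold this covers every prior density and every Lipschitz observation of full rank almost everywhere, in any codimension.
For Gaussian priors on a Hilbert space, both the tube criterion and almost-everywhere existence for Lipschitz observations hold if and only if the dimension is finite.
\end{abstract}

\noindent\textbf{Keywords:} Borel--Kolmogorov paradox; Conditional probability; Doubling measure; Gaussian measure; Maximum Entropy Principle; Minkowski content; Tauberian theorem.

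\smallskip
\noindent\textbf{MSC2020:} 60A10 (primary); 62F15, 28A75, 40E05, 60B11 (secondary).

\section{Introduction}

Let $\nu$ be a prior on a metric space $(E,d)$ and let $A$ be a closed event with $\nu(A)=0$.
The ratio $\nu(B\cap A)/\nu(A)$ is then undefined, and the metric suggests two substitutes.
One conditions on a tube around $A$,
\begin{equation}\label{eq:tube}
\tau_\eta:=\nu(\,\cdot\mid A^\eta),\qquad A^\eta:=\{x:\ d(x,A)\le\eta\},
\end{equation}
and lets $\eta\downarrow0$.
The other takes the same limit of
\begin{equation}\label{eq:soft}
\mathrm{d}\mu_\eta(x)\ \propto\ e^{-d(x,A)^2/\eta^2}\dd\nu(x).
\end{equation}
Tr\'esor and Lukashchuk \cite{TL} derive the second limit from the Maximum Entropy Principle (MaxEnt) and propose it as a resolution of the Borel--Kolmogorov paradox.

Their existence theorem \cite[Th.~9]{TL} has hypotheses that force $\nu(A^\eta)\sim c\eta$ with $c>0$.
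Under a Gaussian prior on $\R^3$, it therefore says nothing about a smooth curve or a set of fractional Minkowski dimension.
It also gives no way of showing that a posterior fails to exist.

One might expect \eqref{eq:tube} and \eqref{eq:soft} always to converge together, but they do not.
Take $A=\{-1,1\}\subset\R$ and a smooth prior density $f$, positive off $A$, such that
\begin{equation}\label{eq:example}
f(x)=c\,r^{-2}e^{-1/r^2}\big(2\pm\cos(r^{-2})\big)\qquad\text{for } r=|x\mp1|\in(0,\tfrac12].
\end{equation}
Then $\mu_\eta$ converges to the uniform law on $A$, while
\begin{equation}\label{eq:oscillation}
\tau_\eta\big((0,\infty)\big)=\frac12+\frac{\cos(\eta^{-2}+\pi/4)}{4\sqrt2}+o(1)
\end{equation}
has no limit (Appendix~\ref{app:hyp}).
An exact criterion has to exclude this behaviour, and we show that a local property of the prior is enough to do so.
The paper contains three results.

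\begin{enumerate}
\item A necessary and sufficient condition for existence, for arbitrary closed null sets and locally doubling priors. On a length space, the condition is the convergence of \eqref{eq:tube} (Section~\ref{sec:criterion}).
\item Existence of the posterior for almost every value of an observation, with no continuity assumption on the prior density and no smoothness of the level sets (Section~\ref{sec:observation}).
\item Counterexamples that delimit both results. For every infinite-dimensional Gaussian prior on a Hilbert space, one of them is a Lipschitz observation none of whose values has a posterior (Section~\ref{sec:limits}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:discussion} discusses what the results mean for inference.
Proofs are in the appendices.

\section{Related Work and Background}\label{sec:related}

\subsection{Gibbs Measures and Tubes}

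The measures \eqref{eq:soft} are low-temperature Gibbs measures.
Hwang \cite{Hwang} found the limit of such measures for smooth nondegenerate minimum sets, and \cite{DD,HRS} give rates.
Ievlev \cite{Ievlev} recently treated compact, finitely stratified minimum sets, given a decomposition into normal cells and homogeneous limiting models.
These results, like \cite[Th.~9]{TL}, deduce convergence from a local description of the set.

The limit of \eqref{eq:tube} was proposed as a definition of conditioning by Mosegaard and Tarantola \cite{MT}.
For Lebesgue measure it is a normalized local Minkowski content, a notion studied by Winter \cite{Winter}.
Minkowski content equals Hausdorff measure for closed rectifiable sets in the strict sense of \cite[3.2.39]{Federer}.
This can fail for countably rectifiable sets, so the equality is not automatic for level sets of Lipschitz maps \cite[Rem.~4.1]{ADG}.

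The closest work on such level sets is by Ambrosio, Di Marino and Gigli \cite[Prop.~4.2]{ADG}.
For a \emph{scalar} Lipschitz function on a suitable metric measure space, they show that the \emph{lower} Minkowski content of almost every superlevel set is its perimeter.
They obtain the full limit when the slope is $1$ almost everywhere.
Theorem~\ref{th:ae} below gives the full limit, as a measure, for vector-valued maps.
The Jacobian factor in its formula, which separates metric conditioning from disintegration, is well known; see \cite{DHS,BW,DPC} and the discussion in \cite{Saad}.
Our contribution there is the existence of the limit.

Passing from \eqref{eq:soft} back to \eqref{eq:tube} is a Tauberian problem for a ratio of Laplace transforms.
The theorems of Korenblum \cite{Korenblum} and of Stadtm\"uller and Trautner \cite{ST} solve it when $\nu(A^{\lambda\eta})/\nu(A^\eta)\to1$ as $\lambda\to1$ and $\eta\to0$.
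For Lebesgue measure and compact $A$, this follows from Kneser's inequality \cite{Kneser}, so that special case of our criterion can be assembled from classical results.
In general we do not assume this regularity.
We derive it from the existence of the posterior and the behaviour of the prior near a single point.
The proof uses Karamata's polynomial approximation \cite{Karamata}, and adapts to tubes the annular decay argument for balls of \cite{CM,Buckley,Tessera}.

\subsection{The MaxEnt Posterior}

Throughout, $(E,d)$ is a separable metric space with standard Borel $\sigma$-algebra, $\nu$ is a Borel probability, and $B(x,r)$ is the open ball.
We write
\[
D(x):=d(x,A),\qquad V(\eta):=\nu(A^\eta).
\]
A closed set $A$ is \emph{admissible} if $\nu(A)=0$ and $V(\eta)>0$ for all $\eta>0$.
This includes every nonempty closed null subset of $\supp\nu$, which is the setting of \cite{TL}.
Weak convergence is written $\Rightarrow$.
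On probability measures it is metrized by the norm
\[
\|\lambda\|:=\sup\Big\{\Big|\int g\dd\lambda\Big|:\ |g|\le1,\ \operatorname{Lip}(g)\le1\Big\}.
\]

\begin{defi}[MaxEnt posterior; {\cite[Def.~5]{TL}} for $p=2$]\label{def:maxent}
Fix $p,R>0$.
For $\sigma>0$, minimize $\KL(\mu\|\nu)$ over the probabilities $\mu$ with $\int\min(D,R)^p\dd\mu\le\sigma^p$.
The weak limit of the minimizers as $\sigma\downarrow0$, if there is one, is the \emph{MaxEnt posterior with exponent $p$}.
When no exponent is mentioned, $p=2$, and the posterior is written $\nu(\,\cdot\mid A)$.
\end{defi}

The following reduction is in \cite[Th.~6, Prop.~7]{TL} for $p=2$.

\begin{lem}[Gibbs form]\label{lem:gibbs}
Let $A$ be admissible, and set $Z(\eta):=\int e^{-(D/\eta)^p}\dd\nu$ and $\mu_\eta:=Z(\eta)^{-1}e^{-(D/\eta)^p}\nu$.
The MaxEnt posterior with exponent $p$ exists and equals $\mu$ if and only if $\mu_\eta\Rightarrow\mu$ as $\eta\downarrow0$.
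\end{lem}
\begin{proof}See Appendix~\ref{app:gibbs}.\end{proof}

\section{Existence of the MaxEnt Posterior}\label{sec:criterion}

\subsection{The exact criterion}

We say that $\nu$ is \emph{doubling near} $x_0$ if there are $\rho,C>0$ such that
\[
0<\nu(B(z,2r))\le C\,\nu(B(z,r))\qquad\text{for all } z\in B(x_0,\rho),\ 0<r\le\rho .
\]
Recall that $E$ is a \emph{length space} if the distance between any two points is the infimum of the lengths of the paths joining them.
Finite-dimensional normed spaces and connected Riemannian manifolds are length spaces.
On these, a prior is doubling near every point at which its density is continuous and positive.

\begin{theo}[Exact criterion]\label{th:main}
Let $A$ be admissible, let $p>0$, and let $\mu$ be a Borel probability on $E$.
Consider the statements
\begin{itemize}
\item[$(\mathrm M)$] the MaxEnt posterior with exponent $p$ exists and equals $\mu$;
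\item[$(\mathrm T)$] $\tau_\eta\Rightarrow\mu$ as $\eta\downarrow0$;
\item[$(\Tb)$] $\int_1^2\|\tau_{s\eta}-\mu\|\dd s\to0$ as $\eta\downarrow0$.
\end{itemize}
Then the following hold.
\begin{enumerate}
\item[(a)] $(\mathrm T)$ always implies $(\mathrm M)$.
\item[(b)] If $\nu$ is doubling near at least one point of $\supp\mu$, then $(\mathrm M)$ and $(\Tb)$ are equivalent.
\item[(c)] If moreover $E$ is a length space, then $(\mathrm M)$, $(\mathrm T)$ and $(\Tb)$ are equivalent.
\end{enumerate}
\end{theo}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The set $A$ need not be bounded, stratified or rectifiable, and $V$ need not follow a power law.

\subsection{Recovering the earlier criterion}

Suppose that, for some $\eta_0>0$, there is a Borel map $\pi:A^{\eta_0}\to A$ with $d(x,\pi(x))=D(x)$.
For Borel $C\subset A$ and $\eta\le\eta_0$, put $C^\eta:=A^\eta\cap\pi^{-1}(C)$.

\begin{cor}[Locally doubling length spaces]\label{cor:main}
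Let $E$ be a length space and let $A$ be admissible, with $\nu$ doubling near each point of $A$.
The following are equivalent, and all the limits coincide.
\begin{enumerate}
\item[(i)] The MaxEnt posterior exists for some exponent.
\item[(ii)] It exists for every exponent.
\item[(iii)] The measures $\tau_\eta$ converge weakly.
\end{enumerate}
When $\pi$ exists, they are also equivalent to:
\begin{enumerate}
\item[(iv)] There is a probability $\mu$ on $A$ such that $\nu(C^\eta)/\nu(A^\eta)\to\mu(C)$ for every Borel $C\subset A$ whose boundary relative to $A$ is $\mu$-null.
\end{enumerate}
\end{cor}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

Theorem~9 of \cite{TL} assumes that each map $\eta\mapsto\nu(C^\eta)$ has a density $f_C$ that is continuous at $0$, and that $f_A(0)>0$.
Then $\nu(C^\eta)/\nu(A^\eta)\to f_C(0)/f_A(0)$ for every Borel $C$, and the limit is a probability by Nikodym's convergence theorem.
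Thus (iv) holds.
The equivalence of (iv) and (iii) uses neither doubling nor the length property, so that theorem follows from part (a) of Theorem~\ref{th:main}.

\section{Conditioning on an Observed Value}\label{sec:observation}

We now verify $(\mathrm T)$ for the level sets $A_y:=t^{-1}(y)$ of a continuous observation $t:E\to\R^m$.
Write $|\cdot|$ for Lebesgue measure and $\omega_m$ for the measure of the unit ball of $\R^m$.
Call a finite union of bounded boxes \emph{elementary}, and set
\[
K_r(x):=\frac{t(B(x,r))-t(x)}{r}\subset\R^m .
\]

\begin{defi}[Metric Jacobian]\label{def:J}
With $P$ ranging over elementary sets, including the empty set, put
\begin{align*}
J^-(x)&:=\sup\{|P|:\ P\subset K_r(x)\text{ for all small }r\},\\
J^+(x)&:=\inf\{|P|:\ P\supset K_r(x)\text{ for all small }r\}.
\end{align*}
If the two agree, their common value $J(x)$ is the \emph{metric Jacobian} of $t$ at $x$.
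\end{defi}

Let $(\nu_y)$ be a regular conditional distribution of $\nu$ given $t=y$, and let $q$ be the density of the absolutely continuous part of $t_\#\nu$.
The measure $\sigma_y:=q(y)\nu_y$ is defined for Lebesgue-almost every $y$.
Fix $r_0>0$ and put
\[
L(x):=\sup\Big\{\frac{|t(z)-t(x)|}{d(x,z)}:\ 0<d(x,z)<r_0\Big\},\qquad \sup\emptyset:=0 .
\]
We assume
\begin{equation}\label{eq:moment}
\int_E L^m\ln\ln(3+L)\dd\nu<\infty .
\end{equation}
This holds for every Lipschitz map, and for every polynomial map under a Gaussian prior on $\R^n$.

\begin{theo}[Existence for almost every observation]\label{th:ae}
Let $t:E\to\R^m$ be continuous, satisfy \eqref{eq:moment}, and have a metric Jacobian at $\nu$-almost every point.
For Lebesgue-almost every $y$, the measure $J\sigma_y$ is finite and
\begin{equation}\label{eq:ae}
\eta^{-m}\,\nu|_{A_y^\eta}\ \Rightarrow\ J\sigma_y\qquad(\eta\downarrow0).
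\end{equation}
At each such $y$ with $J\sigma_y\ne0$, the set $A_y$ is admissible, the MaxEnt posterior exists for every exponent, and
\[
\nu(\mathrm dx\mid A_y)=\frac{J(x)\,\nu_y(\mathrm dx)}{\int J\dd\nu_y}.
\]
\end{theo}
\begin{proof}See Appendix~\ref{app:ae}.\end{proof}

No doubling assumption is made here.
The metric Jacobian exists in the two standard settings.

\begin{cor}[Differentiable and Lipschitz observations]\label{cor:ae}
Let $t$ be continuous and satisfy \eqref{eq:moment}.
\begin{enumerate}
\item[(i)] If $E$ is a separable Banach space and $t$ is Fr\'echet differentiable $\nu$-almost everywhere, then Theorem~\ref{th:ae} applies with $J(x)=|t'(x)(B(0,1))|$.
\item[(ii)] Let $E$ be a connected Riemannian manifold of dimension $n\ge m$, let $\nu$ have an arbitrary Borel density $f$, and let $t$ be locally Lipschitz. For Lebesgue-almost every $y$,
\[
(\omega_m\eta^m)^{-1}\,\nu|_{A_y^\eta}\ \Rightarrow\ f\,\mathcal H^{n-m}|_{A_y},
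\]
and $\nu(\,\cdot\mid A_y)$ is the normalization of this limit whenever the limit is nonzero.
If $t'$ has rank $m$ at $\nu$-almost every point, the posterior exists for $t_\#\nu$-almost every $y$.
\end{enumerate}
\end{cor}
\begin{proof}See Appendix~\ref{app:corae}.\end{proof}

\section{Where the Posterior and the Criterion Fail}\label{sec:limits}

\subsection{The hypotheses are needed}

\begin{prop}[Sharpness of Theorem~\ref{th:main}]\label{prop:hyp}
Let $p=2$.
\begin{enumerate}
\item[(i)] On the length space $\R$, the prior \eqref{eq:example} satisfies $(\mathrm M)$ but neither $(\mathrm T)$ nor $(\Tb)$.
\item[(ii)] There are a compact metric space, a doubling prior and a two-point set for which $(\mathrm M)$ holds and $(\mathrm T)$ fails.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{app:hyp}.\end{proof}

Even in a Euclidean model, the equivalent conditions of Corollary~\ref{cor:main} can all fail.

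\begin{prop}[Typical compact sets]\label{prop:generic}
Let $\nu$ be the standard Gaussian law on $\R^n$.
In the sense of Baire category for the Hausdorff metric, a typical nonempty compact set is admissible and has no MaxEnt posterior.
\end{prop}
\begin{proof}See Appendix~\ref{app:generic}.\end{proof}

Such a set $A$ is the zero level of the Lipschitz map $d(\cdot,A)$.
An exceptional set of values is therefore unavoidable in Corollary~\ref{cor:ae}.

\subsection{Gaussian priors on a Hilbert space}

\begin{theo}[Dimension dichotomy]\label{th:gauss}
Let $\nu$ be a Gaussian prior with full support on a separable Hilbert space $H\ne\{0\}$.
The following are equivalent.
\begin{enumerate}
\item[(i)] $H$ is finite-dimensional.
\item[(ii)] For every admissible set, the MaxEnt posterior exists if and only if $\tau_\eta$ converges weakly.
\item[(iii)] For every nonconstant Lipschitz $t:H\to\R$, the MaxEnt posterior given $A_y$ exists for Lebesgue-almost every $y\in t(H)$.
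\end{enumerate}
If $H$ is infinite-dimensional, there is in fact a Lipschitz $t$ whose level sets are all Lipschitz graphs over a closed hyperplane, and for which the posterior exists for no $y\in\R$.
\end{theo}
\begin{proof}See Appendix~\ref{app:gauss}.\end{proof}

The last construction uses a porous set of positive Gaussian measure.
That porous sets can be large in infinite dimension, and so obstruct Fr\'echet differentiability, is due to Preiss and Ti\v{s}er \cite{PT}.
Table~\ref{tab:comparison} places our positive results beside the earlier ones.

\begin{table}[!htbp]
\centering\footnotesize
\caption{Existence results for limits around a null set.}\label{tab:comparison}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.17\linewidth}>{\raggedright\arraybackslash}p{0.22\linewidth}>{\raggedright\arraybackslash}p{0.27\linewidth}>{\raggedright\arraybackslash}p{0.23\linewidth}@{}}
\toprule
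Result & Space and prior & Set & Conclusion\\
\midrule
\cite{Hwang,Ievlev} & Euclidean or Riemannian, with a density & compact, smooth or stratified, with a local model & sufficient condition\\ \addlinespace
\cite[Th.~9]{TL} & general & tube masses $C^1$ at $0$, with $f_A(0)>0$ & sufficient condition\\ \addlinespace
\cite[Prop.~4.2]{ADG} & total variation given by the slope & a.e.\ superlevel set of a scalar Lipschitz function & lower content; full limit for unit slope\\
\midrule
Theorem~\ref{th:main} & locally doubling & any admissible set & necessary and sufficient condition\\ \addlinespace
Corollary~\ref{cor:ae}(ii) & Riemannian, any density & a.e.\ level set of a Lipschitz map to $\R^m$ & full limit, as a measure\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

On a Riemannian manifold with a continuous positive prior density, the definitions of \cite{TL} and \cite{MT} have the same domain and the same value.
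The exponent in the constraint is also irrelevant there.
The metric is thus the only modelling choice, and one may choose between \eqref{eq:tube} and \eqref{eq:soft} on computational grounds.

In function spaces the situation is different.
The MaxEnt definition is strictly more general than the tube definition.
Lipschitz regularity of the observation no longer guarantees a posterior, although Fr\'echet differentiability with a derivative of full rank does, for almost every value.

We do not give an exact criterion for priors that are doubling near no point of the support of the posterior.
For those, only part (a) of Theorem~\ref{th:main} and Theorem~\ref{th:ae} apply.
We also make no claim that the factor $\ln\ln$ in \eqref{eq:moment} is optimal.

\appendix
\counterwithin{theo}{section}

\section{From Gibbs Measures to Tubes}

In the proofs, $C$ denotes constants that may change from line to line.
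Let $\kappa$ be the probability $ps^{p-1}e^{-s^p}\mathrm ds$ on $(0,\infty)$.
Since $e^{-(D/\eta)^p}=\int\one\{D\le s\eta\}\,\kappa(\mathrm ds)$, we have
\begin{equation}\label{eq:mix}
Z(\eta)=\int V(s\eta)\,\kappa(\mathrm ds),\qquad
\mu_\eta=\int\tau_{s\eta}\,\frac{V(s\eta)}{Z(\eta)}\,\kappa(\mathrm ds).
\end{equation}
For every $r>0$ we also have $Z(\eta)\ge e^{-(r/\eta)^p}V(r)$.
Taking $r=\rho/2$ gives
\begin{equation}\label{eq:far}
e^{-(\rho/\eta)^p}=o(Z(\eta))\qquad\text{as }\eta\downarrow0,\text{ for each }\rho>0 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:gibbs}}\label{app:gibbs}

\begin{proof}
Put $c=\min(D,R)^p$ and $\widetilde\mu_a=e^{-ac}\nu/\widetilde Z_a$, where $\widetilde Z_a$ normalizes.
For $a=\eta^{-p}$, the weights $e^{-ac}$ and $e^{-(D/\eta)^p}$ differ by at most $e^{-(R/\eta)^p}$.
By \eqref{eq:far}, $\widetilde\mu_a-\mu_\eta\to0$ in total variation, and both measures concentrate on each $A^\rho$.

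The function $c$ is positive $\nu$-almost everywhere and has essential infimum $0$, so it is not almost surely constant.
The map $a\mapsto\int c\dd\widetilde\mu_a$ has derivative $-\operatorname{Var}_{\widetilde\mu_a}(c)<0$ and tends to $0$.
The equation $\int c\dd\widetilde\mu_a=\sigma^p$ is therefore a decreasing bijection between small $\sigma$ and large $a$.
For this $a$ and any feasible $\mu$,
\[
\KL(\mu\|\nu)=\KL(\mu\|\widetilde\mu_a)-a\int c\dd\mu-\ln\widetilde Z_a\ \ge\ \KL(\mu\|\widetilde\mu_a)+\KL(\widetilde\mu_a\|\nu).
\]
So $\widetilde\mu_a$ is the unique minimizer, and the lemma follows.
\end{proof}

\subsection{Two covering estimates}

\begin{lem}\label{lem:cover}
Let $\nu$ be doubling near $x_0$.
There are $\rho,C,Q>0$ such that, with $U=B(x_0,\rho)$,
\begin{equation}\label{eq:growth}
\nu(U\cap A^{s\eta})\le C\max(1,s)^QV(\eta)\qquad\text{whenever }s\eta\le\rho .
\end{equation}
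If $E$ is a length space, then also
\begin{equation}\label{eq:shell}
\nu\big(U\cap\{|D-\eta|\le2^{-k-2}\eta\}\big)\le\frac Ck\,V(\eta)\qquad\text{for }\eta\le\rho,\ k=1,2,\dots
\end{equation}
\end{lem}

\begin{proof}
Iterating the doubling inequality and shrinking $\rho$, we get $\nu(B(z,\lambda h))\le C\lambda^Q\nu(B(z,h))$ for $z\in B(x_0,6\rho)$, $\lambda\ge1$ and $\lambda h\le6\rho$.

Let $S\subset U$ and $T$ be Borel sets, and let $\lambda\ge1$ with $\lambda h\le2\rho$.
Suppose that for each $x\in S$ there is a point $z$ with $d(x,z)<\lambda h$ and $B(z,h)\subset T$.
We claim that
\begin{equation}\label{eq:transfer}
\nu(S)\le C\lambda^Q\nu(T).
\end{equation}
Indeed, choose among these points a maximal family $(z_i)$ with mutual distances at least $2h$.
It is countable by separability.
The balls $B(z_i,h)$ are disjoint subsets of $T$, and the balls $B(z_i,3\lambda h)$ cover $S$.
Summing the doubling estimate over $i$ proves the claim.

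Estimate \eqref{eq:growth} is trivial for $s\le1$.
For $s>1$, apply \eqref{eq:transfer} with $h=\eta$, $\lambda=2s$, $T=A^\eta$ and $z\in A$.

For \eqref{eq:shell}, call $S$ the set on its left side.
Fix $1\le j\le k$ and put $h=2^{-j-2}\eta$.
Each $x\in S$ satisfies $|D(x)-\eta|\le h$.
Join $x$ to $A$ by a path of length less than $D(x)+h$.
By continuity, the path contains a point $z$ with $D(z)=\eta-3h$.
The part of the path after $z$ has length at least $\eta-3h$, so $d(x,z)<5h$.
Moreover,
\[
B(z,h)\subset T_j:=\{2^{-j-1}\eta<\eta-D<2^{-j}\eta\}.
\]
Thus $\nu(S)\le C\nu(T_j)$ by \eqref{eq:transfer}.
The sets $T_1,\dots,T_k$ are disjoint subsets of $A^\eta$, and summing over $j$ gives \eqref{eq:shell}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
By Lemma~\ref{lem:gibbs}, $(\mathrm M)$ means $\|\mu_\eta-\mu\|\to0$.
For each $\rho>0$, \eqref{eq:mix} gives
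\[
\|\mu_\eta-\mu\|\le\sup_{r\le\rho}\|\tau_r-\mu\|+2e^{-(\rho/\eta)^p}/Z(\eta).
\]
With \eqref{eq:far}, this proves (a).

From now on, let $\nu$ be doubling near $x_0\in\supp\mu$, and take $\rho$ and $U$ from Lemma~\ref{lem:cover}.
The function $g(x)=\min\{1,(\rho-d(x,x_0))_+\}$ is $1$-Lipschitz and satisfies $0\le g\le\one_U$.
Put $2c=\int g\dd\mu>0$.

\emph{Step 1: either $(\mathrm M)$ or $(\Tb)$ forces $V$ to be doubling.}
Under $(\mathrm M)$, we have $\mu_\eta(U)\ge c$ for small $\eta$.
By \eqref{eq:mix} and \eqref{eq:growth},
\[
cZ(\eta)\le\int\nu(U\cap A^{s\eta})\,\kappa(\mathrm ds)\le CV(\eta)+e^{-(\rho/\eta)^p}.
\]
The last term is absorbed by \eqref{eq:far}.
Hence $V(2\eta)\le e^{2^p}Z(\eta)\le CV(\eta)$ for small $\eta$.

Under $(\Tb)$, for each small $\eta$ there is $s\in[2,4]$ with $\|\tau_{s\eta}-\mu\|\le c$, and so $\tau_{s\eta}(U)\ge c$.
Then $V(2\eta)\le V(s\eta)\le c^{-1}\nu(U\cap A^{4\eta})\le CV(\eta)$.

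Since $V$ is positive, nondecreasing and bounded, in either case $V(2\eta)\le CV(\eta)$ for all $\eta>0$.
So there is $N$ such that, for all $s,\eta>0$,
\begin{equation}\label{eq:Vdoubling}
V(s\eta)\le C(1+s)^NV(\eta),\qquad e^{-1}V(\eta)\le Z(\eta)\le CV(\eta).
\end{equation}

\emph{Step 2: $(\Tb)$ implies $(\mathrm M)$.}
By \eqref{eq:mix} and \eqref{eq:Vdoubling},
\[
\|\mu_\eta-\mu\|\le C\int\|\tau_{s\eta}-\mu\|\,(1+s)^N\,\kappa(\mathrm ds).
\]
The integral over each interval $[2^j,2^{j+1}]$, $j\in\mathbb Z$, tends to $0$ by $(\Tb)$.
The integrand is dominated by the $\kappa$-integrable function $2(1+s)^N$, so the whole integral tends to $0$.

\emph{Step 3: $(\mathrm M)$ implies $(\Tb)$.}
For bounded Borel $\varphi$ on $[0,\infty)$, define the seminorm
\[
\Delta_\eta(\varphi):=\frac1{V(\eta)}\Big\|\varphi(D/\eta)\,\nu-\Big(\int\varphi(D/\eta)\dd\nu\Big)\mu\Big\|
\ \le\ \frac2{V(\eta)}\int|\varphi(D/\eta)|\dd\nu .
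\]
Let $\varphi_k(s)=e^{-ks^p}$ for integers $k\ge1$, and put $\eta'=k^{-1/p}\eta$.
By \eqref{eq:Vdoubling},
\[
\Delta_\eta(\varphi_k)=\frac{Z(\eta')}{V(\eta)}\,\|\mu_{\eta'}-\mu\|\to0 .
\]
Now let $\varphi$ be continuous with compact support.
Then $\varphi(s)e^{s^p}$ is a continuous function of $u=e^{-s^p}\in[0,1]$.
Given $\varepsilon>0$, the Weierstrass theorem provides a linear combination $\psi$ of the $\varphi_k$ with $|\varphi-\psi|\le\varepsilon\varphi_1$.
So $\Delta_\eta(\varphi)\le\Delta_\eta(\psi)+C\varepsilon$, and therefore
\begin{equation}\label{eq:karamata}
\Delta_\eta(\varphi)\to0\qquad\text{for every }\varphi\in C_c([0,\infty)).
\end{equation}

Fix $0<\delta<1$ and choose a continuous $\varphi$ with $\one_{[0,1]}\le\varphi\le\one_{[0,1+\delta]}$.
Since $\|\tau_\eta-\mu\|=\Delta_\eta(\one_{[0,1]})$, we obtain
\begin{equation}\label{eq:key}
\|\tau_\eta-\mu\|\le o(1)+2\,\frac{V((1+\delta)\eta)-V(\eta)}{V(\eta)} .
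\end{equation}
A change of variables gives
\[
\int_1^2\big[V((1+\delta)s\eta)-V(s\eta)\big]\dd s\le\int_2^{2+2\delta}V(s\eta)\dd s\le2\delta V(4\eta)\le C\delta V(\eta).
\]
Apply \eqref{eq:key} at $s\eta$ and use $V(s\eta)\ge V(\eta)$.
This yields $\limsup_{\eta\downarrow0}\int_1^2\|\tau_{s\eta}-\mu\|\dd s\le C\delta$, with $C$ independent of $\delta$.
Hence $(\Tb)$ holds, and (b) is proved.

\emph{Step 4: on a length space, $(\mathrm M)$ implies $(\mathrm T)$.}
Take $\delta=2^{-k-3}$ and a continuous $\psi$ with $\one_{[1,1+\delta]}\le\psi\le\one_{[1-2\delta,1+2\delta]}$.
Use \eqref{eq:karamata} for $\psi$ with the test function $g$, and then \eqref{eq:shell}:
\begin{align*}
2c\big[V((1+\delta)\eta)-V(\eta)\big]
&\le\Big(\int g\dd\mu\Big)\int\psi(D/\eta)\dd\nu\\
&=\int g\,\psi(D/\eta)\dd\nu+o(V(\eta))\ \le\ \Big(\frac Ck+o(1)\Big)V(\eta).
\end{align*}
By \eqref{eq:key}, $\limsup_{\eta\downarrow0}\|\tau_\eta-\mu\|\le C/k$ for every $k$.
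This proves (c).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}\label{app:cor}

\begin{proof}
Any weak limit of $\mu_\eta$ or $\tau_\eta$ gives mass $0$ to each open set $\{D>\rho\}$, so its support lies in $A$.
Theorem~\ref{th:main}(c) thus shows that (i) implies (iii), and part (a) shows that (iii) implies (ii), with the same limit.
Finally, $\|\pi_\#\tau_\eta-\tau_\eta\|\le\eta$ and $\pi_\#\tau_\eta(C)=\nu(C^\eta)/\nu(A^\eta)$.
The Portmanteau theorem on the closed set $A$ gives the equivalence of (iii) and (iv).
\end{proof}

\section{Level Sets}

We use two classical facts about a finite Borel measure $\lambda$ on $\R^m$ \cite[Ch.~7]{Rudin}.
First, let $\lambda'$ be the density of its absolutely continuous part.
For almost every $y$,
\[
r^{-m}\lambda(y-rP)\to|P|\,\lambda'(y)\qquad\text{for every bounded Borel set }P .
\]
Second, for $u>0$,
\[
\big|\{y:\ \sup_{r>0}r^{-m}\lambda(B(y,r))>u\}\big|\le C\lambda(\R^m)/u .
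\]

\subsection{Proof of Theorem~\ref{th:ae}}\label{app:ae}

\begin{proof}
Write $D_y=d(\cdot,A_y)$, with $D_y=\infty$ if $A_y$ is empty.
Then
\begin{equation}\label{eq:duality}
D_y(x)<r\iff y\in t(x)+rK_r(x).
\end{equation}
For Borel $S\subset E$, we have $t_\#(\nu|_S)=\nu_y(S)\,t_\#\nu(\mathrm dy)$, whose absolutely continuous part has density $\sigma_y(S)$.
Hence, for each fixed $S$, almost every $y$, and all bounded Borel $P$,
\begin{equation}\label{eq:diff}
\eta^{-m}\,\nu\{x\in S:\ y\in t(x)+\eta P\}\to|P|\,\sigma_y(S).
\end{equation}
We apply this to countably many sets $S$ only.
Note also that $\int\big(\int h\dd\sigma_y\big)\mathrm dy\le\int h\dd\nu$ for Borel $h\ge0$.
The function $L$ is lower semicontinuous and $J^+\le(2L)^m$.
So, once $J^\pm$ are known to be Borel, for almost every $y$ we have $J^-=J^+$ and $L<\infty$ $\sigma_y$-almost everywhere, and $\int J\dd\sigma_y<\infty$.

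\emph{Step 1: countable descriptions of $J^\pm$.}
Enumerate the pairs $(P_i,r_i)$, where $P_i$ is a finite union of open boxes with rational vertices and $r_i>0$ is rational.
Define
\begin{align*}
S_i^-&:=\{x:\ D_y(x)\le r\text{ for all }r<r_i\text{ and all }y\in t(x)+rP_i\},\\
S_i^+&:=\{x:\ K_r(x)\subset\overline{P_i}\text{ for all }r<r_i\}.
\end{align*}
Both sets are closed.
To see this, let $x_k\to x$.
If $y\in t(x)+rP_i$, then $y\in t(x_k)+rP_i$ for large $k$, and the inequality $D_y(x_k)\le r$ passes to the limit.
Likewise, a point of $B(x,r)$ lies in $B(x_k,r)$ for large $k$.

By \eqref{eq:duality}, $x\in S_i^-$ whenever $P_i\subset K_r(x)$ for all $r<r_i$.
Conversely, if $x\in S_i^-$ and $\varepsilon>0$, then $(1+\varepsilon)^{-1}P_i\subset K_r(x)$ for all small $r$.
Approximating elementary sets by the $P_i$, we get
\[
J^-(x)=\sup_i|P_i|\one_{S_i^-}(x),\qquad J^+(x)=\inf\{|P_i|:\ x\in S_i^+\}.
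\]
In particular, $J^\pm$ are Borel.
Let $J_n^\pm$ be the same expressions restricted to $i\le n$.

\emph{Step 2: lower bound.}
Partition $\bigcup_{i\le n}S_i^-$ into Borel sets $S_{n,i}\subset S_i^-$ on which $J_n^-=|P_i|$.
Let $O$ be a finite union of sets from a countable base of $E$.
For $\eta<\min_{i\le n}r_i$,
\[
\nu(O\cap A_y^\eta)\ge\sum_{i\le n}\nu\{x\in O\cap S_{n,i}:\ y\in t(x)+\eta P_i\}.
\]
Apply \eqref{eq:diff} and then let $n\to\infty$.
For almost every $y$ and all such $O$,
\begin{equation}\label{eq:lower}
\liminf_{\eta\downarrow0}\eta^{-m}\nu(O\cap A_y^\eta)\ge\int_OJ\dd\sigma_y .
\end{equation}
By increasing unions, \eqref{eq:lower} extends to all open $O$.

\emph{Step 3: upper bound where $L$ is bounded.}
Fix an integer $k\ge0$.
The set $E_k=\{L\le2^k\}$ lies in a single $S_{i_0}^+$.
For $n\ge i_0$, partition $E_k$ into Borel sets $S'_{n,i}\subset S_i^+$, $i\le n$, on which $J_n^+=|P_i|$.
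By \eqref{eq:duality}, for small $\eta$,
\[
\nu(E_k\cap\{D_y<\eta\})\le\sum_{i\le n}\nu\{x\in S'_{n,i}:\ y\in t(x)+\eta\overline{P_i}\}.
\]
On $E_k$, the functions $J_n^+$ are bounded by $|P_{i_0}|$ and decrease to $J^+$.
So \eqref{eq:diff} and dominated convergence give, for almost every $y$ and all $k$,
\begin{equation}\label{eq:upper}
\limsup_{\eta\downarrow0}\eta^{-m}\nu(E_k\cap\{D_y<\eta\})\le\int J\dd\sigma_y .
\end{equation}

\emph{Step 4: the region where $L$ is large.}
We sum weak-type estimates, in the manner of Stein and Weiss \cite{SW}.
For $j\ge1$, put
\[
\lambda_j=t_\#\big(\nu|_{E_j\setminus E_{j-1}}\big),\qquad b_j=2^{jm}\lambda_j(\R^m),\qquad M_j(y)=2^{jm}\sup_{r>0}r^{-m}\lambda_j(B(y,r)).
\]
If $x\in E_j$ and $D_y(x)<\eta\le r_0$, then $|t(x)-y|<2^j\eta$.
Hence
\begin{equation}\label{eq:tail}
\eta^{-m}\nu(\{D_y<\eta\}\setminus E_k)\le\sum_{j>k}M_j(y)\qquad(\eta\le r_0).
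\end{equation}
For a unit cube $W$, the maximal inequality gives
\[
\int_W\min(M_j,1)\dd y\le j^{-2}+\int_{j^{-2}}^1\frac{Cb_j}u\dd u=j^{-2}+2Cb_j\ln j .
\]
The right side is summable by \eqref{eq:moment}.
Each $M_j$ is finite almost everywhere, so $\sum_jM_j(y)<\infty$ for almost every $y$.

Add \eqref{eq:upper} and \eqref{eq:tail}, and let $k\to\infty$.
Since $A_y^\eta\subset\{D_y<(1+\varepsilon)\eta\}$ for every $\varepsilon>0$, we obtain
\[
\limsup_{\eta\downarrow0}\eta^{-m}\nu(A_y^\eta)\le\int J\dd\sigma_y .
\]
With \eqref{eq:lower} and the Portmanteau theorem, this proves \eqref{eq:ae}.
If the limit is nonzero, then $\nu(A_y^\eta)\sim c\eta^m$ with $c>0$.
So $A_y$ is admissible and $(\mathrm T)$ holds, and Theorem~\ref{th:main}(a) concludes.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ae}}\label{app:corae}

\begin{proof}
(i) Let $\Lambda=t'(x)$ and $K=\Lambda(B(0,1))$.
This set is bounded and convex, so $|\overline K|=|K|$.
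By differentiability, $K_r(x)$ lies in any given neighbourhood of $\overline K$ for small $r$.
Hence $J^+(x)\le|K|$, which settles the case where $\Lambda$ is not onto.

Otherwise $K$ is open and $\Lambda$ has a linear right inverse $S$.
Let $v=\Lambda h$ with $\|h\|_E<1$, and choose $\varepsilon>0$ with $\|h\|_E+2\varepsilon\|S\|_{\mathrm{op}}<1$.
On the ball $\{w\in\R^m:|w|\le2\varepsilon\}$, consider the continuous map
\[
F_r(w)=\frac{t(x+r(h+Sw))-t(x)}r-v .
\]
For small $r$ it satisfies $|F_r(w)-w|\le\varepsilon$.
If $|u|\le\varepsilon$, the map $w\mapsto u+w-F_r(w)$ sends the ball into itself.
Brouwer's theorem gives a fixed point, at which $F_r(w)=u$.
Thus $B(v,\varepsilon)\subset K_r(x)$ for small $r$.
By compactness, each compact subset of $K$ lies in $K_r(x)$ for small $r$, and so $J^-(x)\ge|K|$.

(ii) By Rademacher's theorem, $t$ is differentiable $\nu$-almost everywhere.
For small $r$, the ball $B(x,r)$ is the image under $\exp_x$ of the tangent ball of radius $r$.
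The argument above, applied to $t\circ\exp_x$, gives $J=\omega_m\det(t'\,t'^{*})^{1/2}$.
The coarea formula \cite[3.2.11, 3.2.22]{Federer} states that, for each Borel $S$, the measure $t_\#(\one_SJ\nu)$ has density
\[
y\mapsto\omega_m\int_{S\cap A_y}f\dd\mathcal H^{n-m}.
\]
This density also equals $\int_SJ\dd\sigma_y$ almost everywhere.
Letting $S$ run through a countable generating algebra gives $J\sigma_y=\omega_mf\mathcal H^{n-m}|_{A_y}$ for almost every $y$.
In particular, the set of $y$ at which the limit fails or vanishes is $t_\#(J\nu)$-null.
If $J>0$ $\nu$-almost everywhere, that set is also $t_\#\nu$-null.
\end{proof}

\section{Counterexamples}

In this appendix $p=2$.

\subsection{Proof of Proposition~\ref{prop:hyp}}\label{app:hyp}

\begin{proof}
(i) Put $a=\eta^{-2}$. For $\operatorname{Re}z>0$,
\[
G(z):=\int_0^\infty r^{-2}e^{-ar^2-z/r^2}\dd r=\tfrac12\sqrt{\pi/z}\;e^{-2\sqrt{az}} .
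\]
The mass of $e^{-aD^2}\nu$ near $\pm1$ is $2c\,[2G(1)\pm\operatorname{Re}G(1+i)]+O(e^{-a/4})$.
Since $\operatorname{Re}\sqrt{1+i}>1$, the term $G(1)$ dominates.
So $(\mathrm M)$ holds with $\mu=\frac12(\delta_{-1}+\delta_1)$.

The mass of the tube near $\pm1$ is $2c\,[2I(1)\pm\operatorname{Re}I(1+i)]$, where integration by parts gives
\[
I(z):=\int_{1/\eta}^\infty e^{-zu^2}\dd u=\frac\eta{2z}\,e^{-z/\eta^2}(1+o(1)).
\]
This proves \eqref{eq:oscillation}.
By the Riemann--Lebesgue lemma, $\int_1^2\cos^2((s\eta)^{-2}+\pi/4)\dd s\to\frac12$.
So $(\Tb)$ fails, and hence so does $(\mathrm T)$.

(ii) Let $E=\{1,2\}\times\{0,1\}^{\mathbb N}$ carry the uniform product measure.
Points in different copies are at distance $1$.
Two sequences that first differ at index $n\ge1$ are at distance $2^{-n}$ in the first copy and $(1+1/n)2^{-n}$ in the second.
This is a compact ultrametric space.
A ball of radius $r\le1$ has mass comparable to $r$, so $\nu$ is doubling.

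Let $A$ consist of the two zero sequences.
For small $\eta$, the measure $\tau_\eta$ gives the first copy mass $2/3$ if $\eta$ lies in some interval $[2^{-n},(1+1/n)2^{-n})$, and mass $1/2$ otherwise.
So $(\mathrm T)$ fails, whereas $(\Tb)$ holds with $\mu$ uniform on $A$.
Theorem~\ref{th:main}(b) gives $(\mathrm M)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:generic}}\label{app:generic}

\begin{proof}
The nonempty compact sets form a complete metric space in which the finite sets are dense.
The families $\{\nu(A)<1/k\}$ and $\{\operatorname{diam}A>0\}$ are open and dense.
So a typical $A$ is admissible and has at least two points.

For $x\in\mathbb Q^n$ and $k\ge1$, let $\mathcal O_{x,k}$ be the family of sets $A$ such that either $d(x,A)>1/k$, or $\mu_\eta(B(x,2/k))>1-1/k$ for some $\eta<1/k$.
This family is open, because for fixed $\eta$ the measure $\mu_\eta$ depends continuously on $A$ in total variation.

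It is also dense.
For a finite set, $\mu_\eta$ converges to the law on that set with weights proportional to the Gaussian density.
If $d(x,A)\le1/k$, approximate $A$ by a finite set and add many points very close to a point of $A\cap B(x,2/k)$.
With enough added points, the resulting set is in $\mathcal O_{x,k}$.

A typical $A$ therefore belongs to every $\mathcal O_{x,k}$.
Then for each $z\in A$ there are $\eta_k\to0$ with $\mu_{\eta_k}(B(z,3/k))>1-1/k$, so that $\mu_{\eta_k}\Rightarrow\delta_z$.
As $A$ has two points, $\mu_\eta$ does not converge.
\end{proof}

\subsection{Proof of Theorem~\ref{th:gauss}}\label{app:gauss}

\begin{proof}
Suppose first that $\dim H=n<\infty$.
Then (ii) follows from Corollary~\ref{cor:main}.
For (iii), let $t(u)<y<t(v)$.
Every small translate of the segment $[u,v]$ meets $A_y$.
So the projection of $A_y$ onto $(v-u)^\perp$ has nonempty interior, and $\mathcal H^{n-1}(A_y)>0$.
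Corollary~\ref{cor:ae}(ii) then gives (iii).

Now let $\dim H=\infty$.
After a translation, $\nu$ is centred.
In an eigenbasis of its covariance, the coordinates $x_0,x_1,\dots$ are independent nondegenerate Gaussians.
Write $x=(x_0,x')\in\R\oplus H'$ and $\nu=f_0(x_0)\,\mathrm dx_0\otimes\gamma$.

\emph{Step 1: null sets at almost constant distance.}
We claim that for each $\delta>0$ and all sufficiently small $r$, there is a closed $\gamma$-null set $F\subset H'$ with
\begin{equation}\label{eq:lattice}
d(\cdot,F)<2r\ \text{ everywhere},\qquad\gamma\{|d(\cdot,F)-r|>\delta r\}\le\delta .
\end{equation}
Take $F=\{x':(x_1,\dots,x_N)\in h\mathbb Z^N\}$ with $h=r\sqrt{12/N}$.
Then $d(\cdot,F)\le h\sqrt N/2=\sqrt3\,r$.
For fixed $N$ and $r\to0$, the variable $d(x',F)^2/r^2$ converges in law to $\frac{12}N\sum_{i\le N}U_i^2$, where the $U_i$ are independent and uniform on $[-\frac12,\frac12]$.
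Since $\mathbb EU_i^2=\frac1{12}$, the law of large numbers lets us choose $N$ so that \eqref{eq:lattice} holds for all small $r$.

Put $\delta_k=4^{-k}$ for $k\ge1$.
Inductively, choose $r_k$ and sets $F_k^+,F_k^-$ that satisfy \eqref{eq:lattice} with $\delta=\delta_k$ and with radii $r_k$ and $(1+4\delta_k)r_k$ respectively.
Write $D_k^\pm=d(\cdot,F_k^\pm)$.
The earlier $D_j^\pm$ are positive almost everywhere, so we can take $r_k$ small enough that $r_k\le e^{-k^2}$, that $r_k\le r_{k-1}/(4k)$ for $k\ge2$, and that
\begin{equation}\label{eq:separation}
e^{-(r_j/r_k)^2}+\int e^{-(D_j^\pm/r_k)^2}\dd\gamma\le4^{-k}\qquad\text{for all }j<k .
\end{equation}
We have $D_k^\pm\le4r_k$ everywhere.
Each of the following holds outside a set of measure at most $\delta_k$:
\begin{equation}\label{eq:conc}
1-\delta_k\le D_k^+/r_k\le1+\delta_k,\qquad 1+2\delta_k\le D_k^-/r_k\le1+6\delta_k .
\end{equation}

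\emph{Step 2: (ii) fails.}
Let $I_j=[1+2^{-j},1+2^{1-j}]$ and $w_j=\int_{I_j}f_0$, so that $w_j\sim f_0(1)2^{-j}$.
The set
\[
A=(\{-1,1\}\times H')\ \cup\ \bigcup_{j\ge1}\big(I_j\times F_j^+\big)\ \cup\ \bigcup_{j\ge1}\big((-I_j)\times F_j^-\big)
\]
is closed and null.
Let $T\subset\R$ consist of $\pm1$ and the endpoints of the intervals $\pm I_j$.
Put $\widetilde D(x)=D_j^\pm(x')$ when $x_0$ is interior to $\pm I_j$, and $\widetilde D(x)=\infty$ otherwise.
Then
\[
\min\{\widetilde D(x),d(x_0,T)\}\le D(x)\le\widetilde D(x),\qquad\nu\{d(x_0,T)\le s\}\le C\sqrt s\quad(s>0).
\]
So replacing $D$ by $\widetilde D$ changes each of $\one\{D\le\eta\}$ and $e^{-(D/\eta)^2}$ by $O(\sqrt\eta)$ in $L^1(\nu)$.
This error is $O(4^{-k})$ when $\eta\le2r_k$.

Let $r_{k+1}\le\eta<r_k$, and put $u_\eta(x)=\sum_je^{-(r_j/\eta)^2}\one_{I_j}(|x_0|)$.
For every $j$,
\[
\int\big|e^{-(D_j^\pm/\eta)^2}-e^{-(r_j/\eta)^2}\big|\dd\gamma\le C4^{-k}.
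\]
For $j<k$ this is \eqref{eq:separation}.
For $j\ge k$ it follows from \eqref{eq:conc} and the bound $|e^{-\theta^2s^2}-e^{-s^2}|\le C|\theta-1|$, valid for $\theta\in[\frac12,3]$ and all $s$.
Therefore $e^{-(D/\eta)^2}-u_\eta$ is $O(4^{-k})$ in $L^1(\nu)$, whereas $\int u_\eta\dd\nu\ge e^{-1}w_{k+1}\ge c2^{-k}$.
The measure $u_\eta\nu$ is the product of a symmetric measure on $\R$ with $\gamma$.
By \eqref{eq:separation}, the intervals $\pm I_j$ with $j<k$ carry at most $4^{-k}$ of its mass.
It follows that
\[
\mu_\eta\Rightarrow\tfrac12(\delta_{\{-1\}}+\delta_{\{1\}})\otimes\gamma,
\]
where $\delta_{\{\pm1\}}$ are the Dirac masses at $\pm1$.

Next take $\eta=(1+\delta_k)r_k$.
For $j<k$, \eqref{eq:separation} gives $\gamma\{D_j^\pm\le\eta\}\le e^44^{-k}$.
For $j>k$, this probability is $1$.
For $j=k$, by \eqref{eq:conc}, it is at least $1-\delta_k$ for the sign $+$ and at most $\delta_k$ for the sign $-$.
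Thus
\[
\nu(A^\eta\cap\{x_0>0\})=\sum_{j\ge k}w_j+O(4^{-k}),\qquad\nu(A^\eta\cap\{x_0<0\})=\sum_{j>k}w_j+O(4^{-k}).
\]
Along these radii, $\tau_\eta\{x_0>0\}\to\frac23$.
By Theorem~\ref{th:main}(a), a limit of $\tau_\eta$ would have to be the MaxEnt posterior, for which $\{x_0>0\}$ is a continuity set of mass $\frac12$.
So $\tau_\eta$ does not converge.

\emph{Step 3: (iii) fails at every value.}
Define
\[
b(x')=\min\Big\{(x_1)_+,\ \sup_k\big(r_k/2-D_k^+(x')\big)_+\Big\},\qquad t(x)=x_0+b(x').
\]
The function $b$ is bounded and $1$-Lipschitz, and $A_y$ is the graph $\{x_0=y-b(x')\}$, which is admissible.
The set $K_r(x)$ is an interval that does not depend on $x_0$, and $(-1,1)\subset K_r(x)\subset[-\sqrt2,\sqrt2]$.
Call its length $\ell_r(x')$.

Fix $y$.
By \eqref{eq:duality}, the set $\{x_0:D_y(x)<r\}$ is the interval $y-b(x')-rK_r(x)$.
Since $f_0$ is Lipschitz, we get, uniformly in $x'$,
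\begin{equation}\label{eq:W}
W_\eta(x'):=\frac1\eta\int e^{-(D_y/\eta)^2}f_0(x_0)\dd x_0=f_0(y-b(x'))\int s\,\ell_{s\eta}(x')\,\kappa(\mathrm ds)+O(\eta).
\end{equation}
The $x'$-marginal of $\mu_\eta$ is proportional to $W_\eta\gamma$.
For small $\eta$, the function $W_\eta$ lies between two positive constants.
Suppose that $\mu_\eta$ converges weakly.
Bounded continuous functions are dense in $L^1(\gamma)$, so the marginals then converge on every Borel set.
In particular, $\int_{G^+}W_\eta\dd\gamma\big/\int_{G^-}W_\eta\dd\gamma$ converges, where
\[
G^-=\{x_1<0\},\qquad G^+=\{x_1>0,\ D_j^+\ge\tfrac34r_j\text{ for all }j\}.
\]
By \eqref{eq:conc}, $\gamma(G^+)\ge\frac12-\sum_j\delta_j>0$.
The function $b$ vanishes on both sets.
On $G^-$ we have $\ell_r(x')=2$ for small $r$, so the denominator converges.
It remains to show that the numerator does not.

Fix $x'\in G^+$ and $s>0$, and put $\eta_k=\sqrt{r_kr_{k+1}}$.
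For large $k$ we have $s\eta_k\le r_k/4$.
The terms with $j\le k$ in the definition of $b$ then vanish on $B(x',s\eta_k)$, so $0\le b\le r_{k+1}/2$ on that ball.
Hence
\[
2\le\ell_{s\eta_k}(x')\le2+\frac{r_{k+1}}{2s\eta_k}\to2 .
\]

On the other hand, there is $z\in F_k^+$ within distance $2r_k$ of $x'$.
For large $k$ we have $z_1\ge r_k/2$, and so $b(z)\ge r_k/2$.
If $s\ge5$, the ball $B(x,sr_k)$ contains every point $(x_0+h,z)$ with $|h|<r_k\sqrt{s^2-4}$.
Therefore
\[
\liminf_{k\to\infty}\ell_{sr_k}(x')\ge1+\frac{\frac12+\sqrt{s^2-4}}s>2\qquad(s\ge5),
\]
while $\ell_{sr_k}(x')\ge2$ for all $s$.
By \eqref{eq:W}, dominated convergence and Fatou's lemma,
\[
\liminf_{k\to\infty}\int_{G^+}W_{r_k}\dd\gamma\ >\ 2f_0(y)\,\gamma(G^+)\int s\,\kappa(\mathrm ds)\ =\ \lim_{k\to\infty}\int_{G^+}W_{\eta_k}\dd\gamma .
\]
This is a contradiction, so the MaxEnt posterior given $A_y$ exists for no $y$.
\end{proof}

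\end{document}
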